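# Minimizing $\sum w_i f(C_i)$ in the Unit-time Open Shop: Beyond Convex and Concave Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the open shop with $n$ jobs, $m$ machines and unit-time operations, where $m$ is part of the input. The objective is $\sum w_if(C_i)$, with nonnegative weights and a nonnegative nondecreasing function $f$. Cheng and Shakhlevich gave polynomial algorithms for convex and for concave $f$. We give a strongly polynomial algorithm for every $f$ that is first concave and then, apart from a bounded number of points, convex. For arbitrary $f$ we give a polynomial-time approximation scheme and prove strong NP-hardness, even with unit weights. Polynomial solvability for all nondecreasing $f$, as announced by Cheng and Shakhlevich, therefore fails unless P = NP. The results also hold with preemption if $f$ is linear between consecutive integers. As a consequence, minimizing total weighted tardiness of preemptive equal-length jobs on a variable number of identical machines is strongly NP-hard. This proves a conjecture of Prot, Bellenguez-Morineau and Lahlou.

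*Keywords:* Open shop scheduling; Parallel machine scheduling; Separable objective function; Approximation scheme; Computational complexity

## 1 Introduction

An open shop consists of $n$ jobs and $m$ machines. Job $i$ has one operation of length $p_{ik}$ on each machine $k$, and its operations may be performed in any order. Two operations may not overlap if they share a job or a machine. The completion time $C_i$ is the moment at which the last operation of job $i$ ends. We study the unit-time case $p_{ik}=1$, with $m$ part of the input, under the objective
$$F=\sum_{i=1}^n w_if(C_i).$$
Throughout, $w_i\ge0$ and $f$ is nonnegative and nondecreasing.

Several objectives are known to be tractable in this shop. They include total tardiness and the number of late jobs [15], and symmetric convex or concave functions [20]. Cheng and Shakhlevich [9] treated $F$ polyhedrally. They solve the nonpreemptive problem in $O((nm)^{6.5}\log(nm))$ time for convex $f$, and give an explicit optimum for concave $f$. Their abstract announces polynomial solvability for every nondecreasing function, but their algorithms cover only these two classes.

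The problem is closely tied to preemptive scheduling of equal-length jobs on identical machines. Prot, Bellenguez-Morineau and Lahlou [18] use linear programming for piecewise linear costs when the order of completion is known, an approach that also needs convexity. They conjecture that total weighted tardiness is NP-hard for equal-length jobs. The closest hardness result we know is due to Brucker and Kravchenko [8]. It concerns the weighted number of late jobs, where each job has its own due date and weight. For general costs and job lengths, Bansal and Batra [3] obtain a constant-factor approximation. Megow and Verschae [17] give an approximation scheme for $F$ on a single machine.

Our aim is to determine what can be done when $f$ is neither convex nor concave. We prove the following for the nonpreemptive problem.

- If $f$ is concave up to some time, and convex afterwards except at $\kappa$ points, an optimum can be found in $O(m^{\kappa+3}n^2\log n\log m)$ time. Both classes of [9] have $\kappa=0$. For convex $f$ the time is $O(n^2\log n\log m)$ (Theorem 2).
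- For arbitrary $f$, a $(1+\varepsilon)$-approximation can be found in $n\,m^{O(1/\varepsilon)}$ time, and an optimum in $O(7^mn)$ time (Theorem 3).
- For arbitrary $f$ the problem is strongly NP-hard, even with unit weights. Under the Exponential Time Hypothesis (ETH) it has no $2^{o(m)}n^{O(1)}$ algorithm (Theorem 4).
- With weights and values of $f$ given in binary, the exponent of an approximation scheme must depend on $\varepsilon$, unless FPT = W[1] (Theorem 5).
- Minimizing total weighted tardiness is strongly NP-hard (Theorem 6).

By Theorem 1, these results carry over to the preemptive problems when the costs are linear between consecutive integers. In particular, the conjecture of [18] is true.

In the three-field notation, the problems are $O|p_{ik}=1|F$, $O|p_{ik}=1,pmtn|F$ and $P|p_i=m,pmtn|F$. We assume $n>m\ge2$, since the other cases are trivial. The weights and the values $f(m),\dots,f(n+m-1)$ are given as integers; rational data can be scaled. Running times count the arithmetic operations needed to find a vector of deadlines once the weights are sorted. Result A below turns that vector into a schedule.

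Section 2 describes the solution region, and Section 3 derives the properties we need. Section 4 contains the algorithms and lower bounds, and Section 5 lists open questions. The main reduction is given in the Appendix.

## 2 The solution region

For a vector $\mathbf x$ write $P_c(\mathbf x)=x_1+\dots+x_c$. For $\mathbf C=(C_1,\dots,C_n)$ put $C_i=0$ for $i\le0$ and
$$s_\mu=s_\mu(\mathbf C)=\sum_{i=\mu-m+1}^{\mu}C_i-\mu m,\qquad \mu=1,\dots,n.$$
We call $\{\mu-m+1,\dots,\mu\}$ the *window* ending at $\mu$, and $s_\mu$ its *slack*. Let
$$\mathcal P=\{\mathbf C:\ m\le C_1\le\dots\le C_n,\quad s_\mu\ge0\text{ for }\mu=m+1,\dots,n\}.$$
For $\mu\le m$ the inequality $s_\mu\ge0$ holds whenever all entries are at least $m$. We use the following result, assembled in [9, Section 2] from [6, 7, 11, 13].

**Result A** *Deadlines $D_1\le\dots\le D_n$ can be met in the preemptive unit-time open shop if and only if $\mathbf D\in\mathcal P$. The same holds for preemptive jobs of length $m$ on $m$ identical machines. If $\mathbf D\in\mathcal P$ is integral, a nonpreemptive open shop schedule meeting the deadlines can be built in polynomial time.*

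In a nonpreemptive schedule all starting times can be rounded down to integers. The jobs are interchangeable, so heavier jobs may be assumed to finish first. As in [9], the problem $O|p_{ik}=1|F$ becomes
$$\text{minimize }\sum_{i=1}^nw_if(C_i)\text{ over }\mathcal P\cap\mathbb Z^n,\qquad w_1\ge\dots\ge w_n.\tag{1}$$

The next lemma lets us restore the ordering constraints after dropping them.

**Lemma 1** *Let $\mathbf C$ be an integer vector with entries at least $m$ and nonnegative slacks. Let $i$ be the smallest index with $C_i>C_{i+1}$. Moving one unit from $C_i$ to $C_{i+1}$ preserves both properties.*

**Proof.** The entries remain at least $m$, so only slacks with index above $m$ need checking. The only slack that decreases is $s_i$, and it decreases by one. If $i>m$, then
$$2s_i=s_{i-1}+s_{i+1}+(C_i-C_{i+1})+(C_{i+1-m}-C_{i-m}).$$
The last term is nonnegative by the choice of $i$. Hence $s_i\ge1$. ∎

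Our first use of the lemma shows when preemption is useless. A result of this kind for total completion time appears in [4], and the rounding of partial sums goes back at least to [5].

**Theorem 1** *Let $f_1,\dots,f_n$ be nondecreasing and linear between consecutive integers. Then $O|p_{ik}=1|\sum f_i$, $O|p_{ik}=1,pmtn|\sum f_i$ and $P|p_i=m,pmtn|\sum f_i$ have the same optimal value.*

**Proof.** Take a preemptive schedule and number the jobs in order of completion, so that $\mathbf C\in\mathcal P$. Choose $\theta$ uniformly in $[0,1)$ and define $\mathbf D$ by $P_i(\mathbf D)=\lfloor P_i(\mathbf C)+\theta\rfloor$. Then $D_i\in\{\lfloor C_i\rfloor,\lceil C_i\rceil\}$ and $D_i$ has expectation $C_i$. The expected cost of $\mathbf D$ therefore equals the cost of $\mathbf C$.

The entries of $\mathbf D$ are at least $m$. Its slacks are nonnegative because $\mu m$ is an integer. Moreover, $D_i\le D_j+1$ for $i<j$. The transfer in Lemma 1 thus swaps two adjacent entries, removes one inversion, and preserves the last property. Repeating it shows that the sorted rearrangement of $\mathbf D$ lies in $\mathcal P$.

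By Result A, every outcome $\mathbf D$ can be met without preemption. Some outcome costs no more than $\mathbf C$. The reverse inequality between the optimal values is immediate. ∎

## 3 Some properties

Processing the jobs in batches of $m$ gives the vector $\mathbf b$ with $b_i=m\lceil i/m\rceil$. All its slacks are zero. Hence every $\mathbf C\in\mathcal P$ satisfies
$$P_u(\mathbf C)-P_u(\mathbf b)=s_u+s_{u-m}+s_{u-2m}+\dots\ge0,\tag{2}$$
where the sum runs over positive indices.

### 3.1 Bounds on job completion times

The following bounds are those of [9, Theorem 3]. We give a short proof of the form we need.

**Lemma 2** *If $\mathbf C\in\mathcal P$, then $C_i\ge\max\{i,m\}$, and the vector with entries $\min\{C_i,i+m-1\}$ also lies in $\mathcal P$. Consequently, an optimal solution of (1) with the smallest sum of entries satisfies*
$$\max\{i,m\}\le C_i\le i+m-1,\qquad i=1,\dots,n.\tag{3}$$

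**Proof.** For $i>m$, the entry $C_i$ is the largest in a window whose average is at least $i$. This gives the lower bound.

The truncated vector is nondecreasing and has entries at least $m$. Consider a window ending at $\mu>m$ that contains a reduced entry, and let $j$ be the first such index in it. The $\mu-j+1$ entries from $j$ onwards are at least $j-1+m$.

The earlier entries of the window, if any, are unchanged and have average at least $j-1$. This is clear if $j-1\le m$. Otherwise they are the largest entries of $\mathbf C$ in the window ending at $j-1$. The sum over the window is therefore at least $m(j-1)+m(\mu-j+1)=m\mu$. ∎

### 3.2 An initial concave part

**Lemma 3** *Let $f$ be concave on the integers from $m$ to $\tau$. Problem (1) has an optimal solution satisfying (3) with the following form. If $j$ is the number of entries not exceeding $\tau$, then for some index $i_0$ with $j-m\le i_0\le j$,*
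$$C_i=\min\{b_i,\tau\}\ \ (i<i_0),\qquad \min\{b_{i_0},\tau\}\le C_{i_0}\le\tau,\qquad C_i=\tau\ \ (i_0<i\le j).$$

**Proof.** Let $\mathbf C$ be an optimal solution with the smallest sum of entries, and let $j$ be as stated. We build a vector $\mathbf C'$ that agrees with $\mathbf C$ after position $j$.

Start from $C'_i=\min\{b_i,\tau\}$ for $i\le j$. Raise $C'_j$ to $\tau$ in unit steps, then $C'_{j-1}$, and so on. Stop as soon as $P_j(\mathbf C')=P_j(\mathbf C)$. This happens because of (2) and $P_j(\mathbf C)\le j\tau$. The result is nondecreasing and has the displayed form for some $i_0\le j$.

We have $P_u(\mathbf C')\le P_u(\mathbf C)$ for all $u$, with equality for $u\ge j$. For $u<i_0$ this follows from (2). For $i_0\le u\le j$ it follows from $P_u(\mathbf C')=P_j(\mathbf C)-(j-u)\tau$.

*Feasibility.* For $\mu\ge j$, the comparison of partial sums gives $s_\mu(\mathbf C')\ge s_\mu(\mathbf C)$. If $\mu<j$ and $b_\mu\le\tau$, then $s_\mu(\mathbf C')\ge s_\mu(\mathbf b)=0$. If $\mu<j$ and $b_\mu>\tau$, then for $\mu<u\le j$,
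$$s_u(\mathbf C')-s_{u-1}(\mathbf C')\le\tau-\min\{b_{u-m},\tau\}-m\le0.$$
So $s_\mu(\mathbf C')\ge s_j(\mathbf C')\ge0$.

*Cost.* Both vectors are sorted and their partial sums are ordered. The weak majorization inequality for nondecreasing concave functions [16] gives
$$\sum_{i\le u}f(C'_i)\le\sum_{i\le u}f(C_i),\qquad u\le j.$$
Since $w_1\ge\dots\ge w_j\ge0$, summation by parts shows that $\mathbf C'$ is optimal.

The two vectors have the same sum, so $\mathbf C'$ satisfies (3). If $i_0<j$, then $j\le\tau=C'_{i_0+1}\le i_0+m$. ∎

### 3.3 Rows and majorization

For nondecreasing vectors of equal length and sum, write $\mathbf x\preceq\mathbf y$ if $P_c(\mathbf x)\ge P_c(\mathbf y)$ for all $c$. This is the majorization order, in which $\mathbf y$ is the more spread out vector. If $\mathbf x\preceq\mathbf y$ and $\mathbf x\ne\mathbf y$, then $\sum x_c^2<\sum y_c^2$ [16].

Let $n=r+Rm$ with $0<r<m$, and suppose $C_1=\dots=C_r=m$. Split the remaining entries into *rows* $\mathbf y^1,\dots,\mathbf y^R$, where
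$$y^q_c=C_{r+(q-1)m+c}-qm,\qquad c=1,\dots,m.$$
Let $\mathbf y^0$ consist of $m-r$ zeros followed by $r$ entries equal to $m$. Substitution gives
$$s_{r+(q-1)m+c}=P_c(\mathbf y^q)-P_c(\mathbf y^{q-1})+P_m(\mathbf y^{q-1})-rm.\tag{4}$$
If $\mathbf y^1$ has entries in $[0,m]$ and sum at least $rm$, then $P_c(\mathbf y^1)\ge P_c(\mathbf y^0)$. In that case all slacks in the first row are nonnegative.

**Lemma 4** *A vector $\mathbf C$ lies in $\mathcal P$ and has the minimum possible sum $P_n(\mathbf b)$ if and only if:*

1. *$C_1=\dots=C_r=m$;*
2. *every row is nondecreasing, has entries in $[0,m]$, and has sum $rm$;*
3. *$\mathbf y^R\preceq\dots\preceq\mathbf y^1$.*

**Proof.** By (2), a point of $\mathcal P$ has minimum sum exactly when $s_r=s_{r+m}=\dots=s_n=0$. This means that its first $r$ entries equal $m$ and each row has sum $rm$. By (4), the remaining slack conditions then say that $\mathbf y^q\preceq\mathbf y^{q-1}$ for $q\ge1$. In particular $\mathbf y^q\preceq\mathbf y^0$, which confines the entries to $[0,m]$.

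Conversely, the three conditions make $\mathbf C$ nondecreasing with sum $P_n(\mathbf b)$, and (4) shows that its slacks are nonnegative. ∎

## 4 Algorithmic and complexity aspects

### 4.1 Functions with few changes of curvature

Put $\bar t=n+m-1$. Call an integer $t$ with $m<t<\bar t$ a *convex kink* if $f(t+1)-2f(t)+f(t-1)$ is positive, and a *concave kink* if it is negative. Let $\tau_0$ be the first convex kink, or $\bar t$ if there is none. Let $\tau_1<\dots<\tau_\kappa$ be the concave kinks after $\tau_0$. Thus $\kappa=0$ for convex functions, for concave functions, and for functions that are first concave and then convex.

**Theorem 2** *Problem $O|p_{ik}=1|F$ can be solved in $O(m^{\kappa+3}n^2\log n\log m)$ time. For convex $f$ it can be solved in $O(n^2\log n\log m)$ time.*

**Proof.** Consider first problem (1) with the bounds (3) and additional conditions $C_i\in I_i$. Here each $I_i$ is an integer interval on which $f$ is convex, and for each $i$ either $I_i=I_{i+1}$ or $\max I_i\le\min I_{i+1}$.

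Drop the ordering constraints and minimize
$$n^2m\,F+\sum_i(n-i)C_i.$$
By (3), the second term varies by less than $n^2m$, so it only breaks ties.

Suppose an optimum is not sorted, and let $i$ be the first index with $C_i>C_{i+1}$. Then $I_i=I_{i+1}$, and the transfer of Lemma 1 respects all bounds. It changes $F$ by
$$w_{i+1}\big(f(C_{i+1}+1)-f(C_{i+1})\big)-w_i\big(f(C_i)-f(C_i-1)\big)\le0,$$
and it decreases the second term. This is a contradiction, so every optimum of the relaxation is sorted.

The relaxation can be solved by standard flow methods. Shift each $C_i$ by its lower bound, and write the window conditions as equations with variables $s_\mu\in[0,m^2]$. In each column the nonzero coefficients are equal and consecutive. Add the equation $0=0$ at both ends and take differences of consecutive equations, as in [21].

This gives an integer flow problem with separable convex costs, $O(n)$ nodes and arcs, and capacities and supplies $O(m^2)$. Capacity scaling solves such a problem with $a$ arcs and largest capacity or supply $U$ by $O(a\log U)$ shortest-path computations with nonnegative lengths [1, Section 14.5]. The restricted problem is therefore solved, or found infeasible, in $O(n^2\log n\log m)$ time.

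For convex $f$, take $I_i=[m,\bar t]$ for all $i$.

In general, put $\tau_{\kappa+1}=\bar t$. For $l=0,\dots,\kappa$, enumerate the number of entries not exceeding $\tau_l$. By (3), each number has at most $m$ possible values. Also enumerate $i_0$ and $C_{i_0}$ in Lemma 3, applied with $\tau=\tau_0$. There are $O(m^{\kappa+3})$ combinations.

Each combination fixes the entries not exceeding $\tau_0$, for which $I_i$ is a single point. It assigns every other entry to an interval $[\tau_l+1,\tau_{l+1}]$, on which $f$ is convex. Solve these restricted problems and keep the best solution. ∎

### 4.2 Arbitrary nondecreasing function: algorithms

Let $I$ be a set of consecutive jobs. A *local solution* on $I$ is a nondecreasing integer vector $(C_i)_{i\in I}$ that satisfies (3) and the inequalities of all windows contained in $I$.

**Lemma 5** *If $|I|\le Km$, a cheapest local solution on $I$ can be found in $m^{O(K)}$ time, even if some entries are prescribed.*

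**Proof.** Write the jobs of $I$ in at most $K$ lines of length $m$, the last possibly shorter. Enumerate the first entry and the total of each line. By (3), an entry has at most $m$ values and a sum within a line has at most $m^2$ values. This gives at most $m^{3K}$ choices.

For each choice, run a dynamic program through the $m$ columns. Its state records, for each line, the latest entry and the sum of the entries so far. There are at most $m^{3K}$ states per column, each with at most $m^K$ successors.

All constraints can be checked along the way. The sum of a window ending in a line other than the first equals the current partial sum of that line, plus the total of the preceding line, minus the current partial sum of the preceding line. A window ending in the first line lies in $I$ only if it is that whole line. The ordering is checked from the latest entries and the enumerated first entries. The enumerated values are verified in the first and last columns. ∎

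The approximation scheme below combines this lemma with the shifting technique of Baker [2] and Hochbaum and Maass [12].

**Theorem 3** *Let $f$ be any nonnegative nondecreasing function.*

1. *Problem $O|p_{ik}=1|F$ can be solved in $O(7^mn)$ time and in $m^{O(n/m)}$ time, and hence in $2^{O(\sqrt{n\log n})}$ time.*
2. *For $0<\varepsilon\le1$, a solution of cost at most $1+\varepsilon$ times the optimum can be found in $n\,m^{O(1/\varepsilon)}$ time.*

**Proof.** 1) Process the jobs in order, keeping the last $m$ entries as the state. By (3), a state is a nondecreasing $m$-tuple drawn from $2m-1$ consecutive integers. There are at most $\binom{3m-2}{m}\le(27/4)^m$ states per job, each with at most $m$ successors. This gives the first bound. The second is Lemma 5 applied to all jobs. For the third, use the first algorithm if $m\le\sqrt{n\log n}$ and the second otherwise.

2) Let $K=\lceil1/\varepsilon\rceil$. Split the jobs into consecutive blocks of $m$, the last possibly shorter. Fix $\theta\in\{0,\dots,K-1\}$, and call a block a *separator* if its index is congruent to $\theta$ modulo $K$.

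A *segment* extends from the first job of one separator to the last job of the next. The first segment starts at job 1 and the last ends at job $n$. Each segment has at most $K+1$ blocks. Jobs in separators belong to two segments, and all other jobs to one.

Choose a local solution on each segment so that the two solutions sharing a separator agree on its last job, and so that the sum of their costs is minimum. This is a shortest-path problem with at most $m$ nodes per separator, and Lemma 5 supplies the arc costs. Let $D_i$ be the largest value given to job $i$.

Every window ending at $\mu>m$ lies in some segment, so $\mathbf D$ has nonnegative slacks. The vector is also sorted. If $i<n$ is not the last job of a separator, every segment containing $i$ also contains $i+1$. If it is, its two values agree, and the later segment contains both $i$ and $i+1$. Thus $\mathbf D\in\mathcal P$.

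Let $\mathbf C^*$ be an optimum satisfying (3). Its restrictions to the segments form an admissible choice. Since costs are nonnegative,
$$F(\mathbf D)\le F(\mathbf C^*)+\sum_{i\text{ in a separator}}w_if(C_i^*).$$
Each block is a separator for exactly one $\theta$. For some $\theta$ the last sum is therefore at most $F(\mathbf C^*)/K$. Trying all $\theta$ takes $n\,m^{O(K)}$ time. ∎

### 4.3 Arbitrary nondecreasing function: lower bounds

**Theorem 4** *Problem $O|p_{ik}=1|\sum f(C_i)$ is strongly NP-hard, even for strictly increasing $f$ whose values are integers bounded by a polynomial in $n$. Under ETH, it cannot be solved in $2^{o(m)}n^{O(1)}$ time or in $2^{o(\sqrt n)}$ time. The same holds for the two preemptive problems, with $f$ interpolated linearly.*

The proof is given in the Appendix. The theorem excludes a fully polynomial approximation scheme unless P = NP. With weights, more is true.

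**Theorem 5** *Unless FPT = W[1], problem $O|p_{ik}=1|F$ with binary-encoded data has no approximation scheme with running time $g(\varepsilon)L^{O(1)}$, where $L$ is the input length and $g$ is computable.*

**Proof.** We reduce from Multicolored Clique, which is W[1]-hard when parameterized by the number $\ell$ of vertex classes [10].

*A system of inequalities.* Number the vertices and the edges between classes together by $1,\dots,a$, and let $k=\ell+\binom\ell2$. A multicolored clique corresponds to a $k$-set $X$ that contains a vertex of each class and an edge for each pair of classes, with matching endpoints. An endpoint condition equates the number of the chosen vertex with the number of the relevant endpoint of the chosen edge.

All these conditions are expressed by $O(\ell^2)$ inequalities
$$\alpha^q(X):=\sum_{c\in X}\alpha^q_c\ge\beta_q,\qquad q=1,\dots,R.\tag{5}$$
By trying all $\Phi\le ka$, we may take the first inequality to be $\sum_{c\in X}c\le\Phi$ and the last to be $\sum_{c\in X}c\ge\Phi$. After adding multiples of the equation $|X|=k$, all coefficients and right-hand sides are integers in $[0,A]$, where $A\ge1$ is polynomially bounded.

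*Deadlines.* Put
$$B=(2k+2)A,\qquad t_c=c\,\big(B+(R+1)A\big),\qquad m=\sum_{c=1}^at_c+t_{a+2}+kB,$$
and let $r=m-a-1$ and $n=r+Rm$. The first $r$ jobs have deadline $m$. In the notation of Section 3.3, the other deadlines are given by the rows
$$\big(qA,\ t_1,\dots,t_a,\ t_{a+2}-qA-\beta_q,\ m,\dots,m\big),\qquad q=1,\dots,R.$$
For $c\le a$, the entry $t_c$ of row $q$ may be *extended* by $B+\alpha^q_c$. The deadline vector is sorted for every choice of extensions.

Let $X_q$ be the set of indices extended in row $q$. The sum of that row minus $rm$ is
$$\sigma_q=B(|X_q|-k)+\alpha^q(X_q)-\beta_q.$$
Feasibility requires $\sigma_q\ge0$, and hence $|X_q|\ge k$. With at most $kR$ extensions in total, it requires $|X_q|=k$ and $\alpha^q(X_q)\ge\beta_q$ for all $q$.

Assume these last conditions. The slacks in the first row are then nonnegative. For $q\ge2$ and $0\le c\le a$, write $[c]=\{1,\dots,c\}$. By (4), the slack at position $c+1$ of row $q$ is
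$$B\big(|X_q\cap[c]|-|X_{q-1}\cap[c]|\big)+\Big(A-\beta_{q-1}+\alpha^q(X_q\cap[c])+\alpha^{q-1}(X_{q-1}\setminus[c])\Big).$$
At later positions it is $\sigma_q$. The second bracket lies in $[0,B)$. So the deadlines are feasible exactly when $|X_q\cap[c]|\ge|X_{q-1}\cap[c]|$ for all $q\ge2$ and all $c$.

In that case $\sum_{c\in X_q}c$ is nonincreasing in $q$, and it decreases whenever the set changes. The first and last inequalities of (5) force all the sets to coincide. Hence at most $kR$ extensions suffice if and only if some $k$-set satisfies (5).

*Costs.* Let $z(t)$ be the number of distinct original or extended deadlines smaller than $t$. Put $Z=2n>kR$ and $f(t)=Z^{2z(t)}$. A job with original deadline $d$ has weight $Z^{-2z(d)-2}$ if it is extendable, and $Z^{-2z(d)-1}$ otherwise.

A job then costs at most $1/Z$ if it meets its original deadline. It costs exactly 1 if it finishes within its extension, and at least $Z$ if it finishes later. The optimum is thus at most $kR+\frac12$ if (5) is solvable, and at least $kR+1$ otherwise.

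The instance has polynomial length, and an approximation with $\varepsilon=1/(2kR+2)$ distinguishes the two cases. Since $\varepsilon$ depends only on $\ell$, the assumed scheme would put Multicolored Clique in FPT. ∎

### 4.4 Total weighted tardiness

The hardness extends to convex costs if they depend on the job. Let $T_i=\max\{C_i-d_i,0\}$, where $d_i$ is the due date of job $i$.

**Theorem 6** *With $m$ part of the input, $O|p_{ik}=1|\sum w_iT_i$, $O|p_{ik}=1,pmtn|\sum w_iT_i$ and $P|p_i=p,pmtn|\sum w_iT_i$ are strongly NP-hard.*

**Proof.** The due dates will be integers, so by Theorem 1 it suffices to treat the first problem.

Take an instance constructed in the Appendix. It asks whether some $\mathbf C\in\mathcal P\cap\mathbb Z^n$ has $\sum f(C_i)\le\Gamma$, where $\Gamma\ge0$. If the answer is yes, there is such a vector with all entries at most $n$.

Create a set $J$ containing $n$ jobs with due date $t$ for each $t=m,\dots,n$. For $I\subseteq J$ write $f(I)=\sum_{j\in I}f(d_j)$. Put
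$$n'=|J|-n,\quad S=\sum_{i=1}^{n'}m\lceil i/m\rceil,\quad Q=1+\Gamma+f(n),\quad \Delta=Qn|J|(|J|+m).$$
Let $Y$ be the smallest integer greater than $2\Delta+S+1$ that is congruent to $n$ modulo $m$. Job $j\in J$ has weight $Q(Y+d_j)-f(d_j)$, which is at least $QY$. The cost bound is
$$\Theta=n'QY^2+Y\big(QS-f(J)+\Gamma\big)+\Delta.$$
For each due date $n+m,n+2m,\dots,Y$, add $m$ *blocking* jobs of weight $|\Theta|+1$. All numbers, including the number of jobs, are polynomially bounded.

A job $j\in J$ that finishes at $Y+u_j$ with $u_j>0$ costs
$$QY^2+Y\big(Qu_j-f(d_j)\big)+\big(Qd_j-f(d_j)\big)(u_j-d_j).\tag{6}$$
Summed over any set of such jobs, the last terms give at least $-\Delta$. They give at most $\Delta$ if all $u_j\le n'+m$.

Suppose the answer is yes. Choose $n$ jobs whose due dates are the entries of the witness, and process them on time in $[0,n]$. Process the blocking jobs in batches in $[n,Y]$, and the remaining jobs in batches after $Y$. By (6), the cost is at most $\Theta$.

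Conversely, take an integral schedule of cost at most $\Theta$. All blocking jobs are on time, so the set $I$ of jobs of $J$ completed by $Y$ has at most $n$ elements. If $|I|<n$, then (6) gives a cost of at least
$$(n'+1)QY^2-Yf(J)-\Delta.$$
This exceeds $\Theta$ by at least $QY(Y-S-1)-2\Delta>0$. Hence $|I|=n$.

The jobs of $I$ and the blocking jobs now fill all machines up to time $Y$. The other jobs start no earlier than $Y$, so $\sum u_j\ge S$ by (2). Comparing the cost with $\Theta$ gives
$$Y\Big(Q\sum_{j\in I}T_j+f(I)-\Gamma\Big)\le2\Delta<Y.$$
The bracket is an integer, so it is at most zero. Since $Q>\Gamma$, all jobs of $I$ are on time and $f(I)\le\Gamma$. By Result A, their sorted due dates are a witness for the original instance. ∎

## 5 Conclusions

The convex and concave cases of $O|p_{ik}=1|\sum w_if(C_i)$ belong to a single larger polynomial class. For unrestricted nondecreasing $f$ the problem is strongly NP-hard, although the optimal order of completion is known in advance. It still admits a polynomial-time approximation scheme, and an exact algorithm whose dependence on $m$ is optimal under ETH up to the base of the exponential.

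We have not settled the case of functions that are first convex and then concave, or total weighted tardiness for fixed $m$. Our results for preemptive schedules assume costs that are linear between consecutive integers. It would be interesting to remove this assumption from the approximation scheme.

## Appendix

**Proof of Theorem 4** In Exact Hitting Set we are given sets $S_1,\dots,S_E$, $E\ge1$, and seek a set $X$ with $|X\cap S_e|=1$ for all $e$.

There is a standard linear-size reduction from 3-SAT (cf. [19]). Use the set $\{x,\bar x\}$ for each variable. For each clause $x\vee y\vee z$, use $\{\bar x,u_1,u_2\}$, $\{y,u_2,u_3\}$ and $\{\bar z,u_3,u_4\}$ with new elements $u_1,\dots,u_4$. The problem is thus NP-hard. Under ETH it has no algorithm that is subexponential in the number of elements plus sets [14].

Label the elements by numbers in $\{2,\dots,N-1\}$, where $N=2^h\ge\max\{4,E\}$ is as small as possible.

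*Construction.* Put
$$m=16N,\qquad r=14N,\qquad R=h+2E+3,\qquad n=r+Rm.$$
Assign the *stages*
$$Z,\ G_0,\dots,G_h,\ A_0,\ B_1,A_1,\ \dots,\ B_E,A_E$$
to the rows $R,R-1,\dots,1$, in this order. The stages $G_l$ will create $N$ pairs of jobs, and $A_0$ will make a binary choice for each pair. The later stages $A_e$ copy these choices, and $B_e$ tests the set $S_e$.

Define
$$H=12N,\qquad d_l=4N/2^l,\qquad t_j=8j-4,\qquad \Lambda=\{8,12,\dots,8N-8\}.$$
Obtain $\Lambda_e$ from $\Lambda$ by replacing $t_j$ with $t_j+1$ for every $j\in S_e$. Each stage has a set of allowed values.

| Stage | Allowed values |
|---|---|
| $Z$ | $11N$ |
| $G_l$ | $(2j-1)d_l$ for $j=1,\dots,2^l$, and $H$ |
| $A_e$ | $-2e$, the elements of $\Lambda$, $8N+2e$, and $H$ |
| $B_e$ | $-2e$, the elements of $\Lambda_e$, $8N+2e-2$, and $H$ |

A value $x$ of the stage in row $q$ represents the time $qm+3N+x$. We call such times *allowed*. They lie strictly between $qm$ and $(q+1)m$, so an allowed time determines its stage and value.

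We define five functions of integer time, each with a target $\Gamma_l$. Each function is zero wherever it is not specified.

- $\varphi_0(t)=t$, with $\Gamma_0=P_n(\mathbf b)$.
- $\varphi_1=1$ at all times that are not allowed, with $\Gamma_1=r$.
- In every stage $A_e$, $\varphi_2=1$ at the values $-2e$ and $8N+2e$, and $\varphi_2=2$ at $H$. Its target is $\Gamma_2=(E+1)(28N+2)$.
- At an allowed value $x$ of $A_0$, $\varphi_3=\sum_{j=1}^{N-1}\max\{8j-x,0\}$. Its target is $\Gamma_3=\sum_{j=1}^{N-1}8j^2$.
- For $x\in\Lambda$, $\varphi_4=x^2$ in stage $A_E$ and $\varphi_4=-x^2$ in stage $A_0$. Its target is $\Gamma_4=0$.

Write $\Phi_l=\sum_i\varphi_l(C_i)$.

**Claim.** *For every $\mathbf C\in\mathcal P\cap\mathbb Z^n$, the vector $(\Phi_0,\dots,\Phi_4)$ is lexicographically at least $(\Gamma_0,\dots,\Gamma_4)$. Equality is attainable if and only if an exact hitting set exists. In that case it is attainable with $C_n=n$.*

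In Steps 1–6 we assume, at each point, that the targets already considered are met.

*Step 1: rows.* By (2), $\Phi_0\ge\Gamma_0$. If equality holds, Lemma 4 applies. The first $r$ entries equal $m$, which is not an allowed time, so $\Phi_1\ge r$. Equality means that every row uses only values allowed for its stage.

Subtract $3N$ from the entries of each row. Denote the resulting vectors of stages $Z,G_l,A_e,B_e$ by $\mathbf z,\mathbf g^l,\mathbf a^e,\mathbf v^e$. Each has sum $11Nm=176N^2$, and
$$\mathbf z\preceq\mathbf g^0\preceq\dots\preceq\mathbf g^h\preceq\mathbf a^0\preceq\mathbf v^1\preceq\mathbf a^1\preceq\dots\preceq\mathbf v^E\preceq\mathbf a^E.\tag{7}$$

*Step 2: creating the pairs.* Let $\boldsymbol\nu^l$ consist of $2N/2^l$ copies of each value $(2j-1)d_l$, $j=1,\dots,2^l$, followed by $14N$ copies of $H$. We show by induction that $\boldsymbol\nu^l\preceq\mathbf g^l$. For $l=0$, the two allowed values and the sum force equality.

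Write $\mathbf g=\mathbf g^{l+1}$ and $d=d_{l+1}$. By induction and (7), $\boldsymbol\nu^l\preceq\mathbf g$. Consider a maximal run of $2\lambda$ entries equal to $t\ne H$ in $\boldsymbol\nu^l$, at positions $u+1,\dots,u+2\lambda$. In $\boldsymbol\nu^{l+1}$ it is replaced by $\lambda$ copies of $t-d$ and $\lambda$ copies of $t+d$. No entry of $\mathbf g$ lies strictly between these values.

If $g_{u+\lambda}\le t-d$, then
$$P_{u+\lambda}(\mathbf g)\le P_u(\boldsymbol\nu^l)+\lambda(t-d).$$
Otherwise $g_{u+\lambda}\ge t+d$, and
$$P_{u+\lambda}(\mathbf g)\le P_{u+2\lambda}(\boldsymbol\nu^l)-\lambda(t+d).$$
Both right-hand sides equal $P_{u+\lambda}(\boldsymbol\nu^{l+1})$.

Thus $P_c(\mathbf g)\le P_c(\boldsymbol\nu^{l+1})$ at the ends of all runs of $\boldsymbol\nu^{l+1}$. Along each run, the left side is convex in $c$ and the right side is linear. The inequality therefore holds for all $c$, which completes the induction. In particular,
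$$\boldsymbol\nu^h=(t_1,t_1,t_2,t_2,\dots,t_N,t_N,H,\dots,H)\preceq\mathbf a^e\quad\text{for all }e.$$

*Step 3: the outer entries.* The last $14N$ entries of $\mathbf a^e$ sum to at least $14NH$, so all of them equal $H$. It follows that $P_{2N}(\mathbf a^e)=8N^2$, $a^e_1\le4$ and $a^e_{2N}\ge8N-4$. Hence $a^e_1=-2e$ and $a^e_{2N}\in\{8N+2e,H\}$.

This gives $\Phi_2\ge\Gamma_2$. Equality forces $a^e_{2N}=8N+2e$ and $a^e_2,\dots,a^e_{2N-1}\in\Lambda$ for all $e$.

*Step 4: the choices.* Since $P_{2j}(\boldsymbol\nu^h)=8j^2$, for $1\le j<N$ we have
$$\sum_c\max\{8j-a^0_c,0\}\ \ge\ 16j^2-P_{2j}(\mathbf a^0)\ \ge\ 8j^2.$$
So $\Phi_3\ge\Gamma_3$. Equality forces $a^0_{2j}\le8j\le a^0_{2j+1}$ and $P_{2j}(\mathbf a^0)=8j^2$ for these $j$.

Together with Step 3, this shows that each pair $(a^0_{2j-1},a^0_{2j})$, $j=1,\dots,N$, consists of multiples of 4 in $[t_j-4,t_j+4]$ with sum $2t_j$. The pair is therefore $(t_j,t_j)$ or $(t_j-4,t_j+4)$. Let $X$ be the set of indices $j$ of the first kind. Step 3 gives $1,N\notin X$.

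*Step 5: copying.* The vectors $\hat{\mathbf a}^e=(a^e_2,\dots,a^e_{2N-1})$ all have the same sum. Since $a_1^e=a_1^{e-1}-2$, relation (7) gives $P_c(\hat{\mathbf a}^e)\le P_c(\hat{\mathbf a}^{e-1})+2$. Both partial sums are multiples of 4, so $\hat{\mathbf a}^{e-1}\preceq\hat{\mathbf a}^e$.

The sum of squares is strictly increasing in the majorization order. Hence $\Phi_4\ge0$, and equality forces $\hat{\mathbf a}^0=\dots=\hat{\mathbf a}^E$.

*Step 6: the tests.* The partial sums of $\mathbf a^{e-1}$ and $\mathbf a^e$ now differ by at most 2. By (7), $0\le P_c(\mathbf v^e)-P_c(\mathbf a^e)\le2$ for all $c$, and so $|v^e_c-a^e_c|\le2$.

Exactly one value allowed in $B_e$ lies within distance 2 of each value allowed in $A_e$. Hence $\mathbf v^e$ arises from $\mathbf a^e$ by adding 1 to both entries of each pair $j\in X\cap S_e$ and subtracting 2 from entry $2N$. The two vectors have equal sums, so $|X\cap S_e|=1$.

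*Step 7: the converse.* Let $X\subseteq\{2,\dots,N-1\}$ be an exact hitting set. Take $\mathbf z=(11N,\dots,11N)$ and $\mathbf g^l=\boldsymbol\nu^l$. Build $\mathbf a^0$ from $X$ as in Step 4, ending with $14N$ copies of $H$. Obtain $\mathbf a^e$ by changing entries 1 and $2N$ to $-2e$ and $8N+2e$. Build $\mathbf v^e$ as in Step 6.

These vectors are sorted, use allowed values, and have sum $176N^2$. The relations in (7) up to $\mathbf a^0$ hold because each step spreads runs of equal entries about their mean. For $1\le c<2N$,
$$P_c(\mathbf a^e)\le P_c(\mathbf v^e)\le P_c(\mathbf a^e)+2=P_c(\mathbf a^{e-1}),$$
and for $c\ge2N$ the three partial sums agree. So (7) holds, and Lemma 4 gives a point of $\mathcal P$. It meets all five targets, and its last entry is $Rm+14N=n$. This proves the Claim.

*The cost function.* For $l\ge1$ we have $|\varphi_l|\le m^2$ and $0\le\Gamma_l\le nm^2$, so $|\Phi_l-\Gamma_l|\le2nm^2$. Put
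$$W=2nm^2+1,\qquad f=\sum_{l=0}^4W^{4-l}\varphi_l,\qquad \Gamma=\sum_{l=0}^4W^{4-l}\Gamma_l.$$
Then $f(0)\ge0$ and
$$f(t+1)-f(t)\ge W^4-2m^2(W^3+W^2+W+1)>0.$$
The number $\Gamma$ and the values of $f$ up to $n+m$ are polynomially bounded in $n$.

By the choice of $W$, the sign of $\sum_if(C_i)-\Gamma$ is that of the first nonzero difference $\Phi_l-\Gamma_l$. By the Claim, the optimum of (1) with unit weights is at most $\Gamma$ exactly when an exact hitting set exists. This proves strong NP-hardness.

Since $m=O(N)$ and $n=O(N^2)$, the two ETH bounds follow. Theorem 1 transfers all these statements to the preemptive problems. ∎

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM* 41 (1994) 153–180.

[3] N. Bansal, J. Batra, Non-uniform geometric set cover and scheduling on multiple machines, arXiv:1907.05473.

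[4] P. Baptiste, P. Brucker, M. Chrobak, C. Dürr, S.A. Kravchenko, F. Sourd, The complexity of mean flow time scheduling problems with release times, *Journal of Scheduling* 10 (2007) 139–146.

[5] J.J. Bartholdi III, J.B. Orlin, H.D. Ratliff, Cyclic scheduling via integer programs with circular ones, *Operations Research* 28 (1980) 1074–1085.

[6] H. Bräsel, N.V. Shakhlevich, On the solution region for certain scheduling problems with preemption, *Annals of Operations Research* 83 (1998) 1–21.

[7] P. Brucker, B. Jurisch, M. Jurisch, Open shop problems with unit time operations, *ZOR* 37 (1993) 59–73.

[8] P. Brucker, S.A. Kravchenko, Scheduling equal processing time jobs to minimize the weighted number of late jobs, *Journal of Mathematical Modelling and Algorithms* 5 (2006) 143–165.

[9] T.C.E. Cheng, N.V. Shakhlevich, Minimizing non-decreasing separable objective functions for the unit-time open shop scheduling problem, *European Journal of Operational Research* 165 (2005) 444–456.

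[10] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, *Parameterized Algorithms*, Springer, 2015.

[11] V.S. Gordon, V.S. Tanaev, Preemption in deterministic systems with parallel machines and release dates, in: *Computers in Machine-Building*, Minsk, 1973, pp. 36–50 (in Russian).

[12] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM* 32 (1985) 130–136.

[13] W.A. Horn, Some simple scheduling algorithms, *Naval Research Logistics Quarterly* 21 (1974) 177–185.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001) 512–530.

[15] C.Y. Liu, R.L. Bulfin, Scheduling open shops with unit execution times to minimize functions of due dates, *Operations Research* 36 (1988) 553–559.

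[16] A.W. Marshall, I. Olkin, B.C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[17] N. Megow, J. Verschae, Dual techniques for scheduling on a machine with varying speed, *SIAM Journal on Discrete Mathematics* 32 (2018) 1541–1571.

[18] D. Prot, O. Bellenguez-Morineau, C. Lahlou, New complexity results for parallel identical machine scheduling problems with preemption, release dates and regular criteria, *European Journal of Operational Research* 231 (2013) 282–287; arXiv:1112.4400.

[19] T.J. Schaefer, The complexity of satisfiability problems, in: *Proceedings of the 10th ACM Symposium on Theory of Computing*, 1978, pp. 216–226.

[20] N.V. Shakhlevich, Unit-time open-shop scheduling problems with symmetric objective functions, Memorandum COSOR 95-33, Technische Universiteit Eindhoven, 1995.

[21] A.F. Veinott Jr., H.M. Wagner, Optimal capacity scheduling I, *Operations Research* 10 (1962) 518–532.
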